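\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Generic identifiability of semiparametric mixture models\\ with one more L-moment than parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the mixture of a parametric signal and a nonparametric background with finite mean, of which only a few L-moments are specified. The existing theory of this model assumes that a nonlinear system of equations has a unique and nondegenerate solution. We prove that with $p$ unknown parameters, $p+1$ L-moments identify the model generically, in two senses. First, for \emph{every} continuous background, its first $3N+1$ L-moments identify almost every signal made of $N$ Gaussian components, $N$ being known. The count $p+1$ also holds for lognormal components and for one-parameter exponential families with a monotone statistic, if their support carries the background. Second, for \emph{every} smooth parametric family satisfying two separation conditions, the L-moments of orders $2,\dots,p+2$ identify the model for almost every background. Ordinary moments do not have this second property. When the values of the L-moments are known, we show for each of these families that $p$ constraints are not enough, and that no finite number removes the exceptional cases. As an application, we obtain consistent estimators and finite-sample confidence sets.
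\end{abstract}

\section*{Introduction}
Suppose that real observations are drawn from the distribution function
\begin{equation}\label{eq:model}
F_T=\lambda F_\theta+(1-\lambda)F_0,\qquad \lambda\in(0,1),\quad \theta\in\Theta\subset\R^d,
\end{equation}
where $F_\theta$ belongs to a parametric family and $F_0$ is unknown. We call $\lambda F_\theta$ the signal and $F_0$ the background. Any fraction of the signal can be transferred to the background, so $(\lambda,\theta)$ cannot be recovered without some information on $F_0$. The basic question is how much information is needed.

One classical answer is symmetry of $F_0$, see \cite{BDV}, \cite{HH} and \cite{MY}. Another, for known $\theta$, is to look for the largest signal compatible with $F_T$, see \cite{PS}. We refer to \cite{XYY} for a review. \cite{AB} proposed to use only finitely many linear constraints on $F_0$, such as moments. \cite{AM}, building on \cite{BD}, replaced them by constraints on the L-moments of \cite{H90}, which exist as soon as $F_0$ has a mean.

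The theory in \cite{AM} is conditional. Identifiability is reduced there to the uniqueness of the solution of a nonlinear system. This uniqueness and the full rank of the Jacobian are then assumed, and they are not verified in any model. The one example which is worked out, with an exponential signal, has infinitely many solutions. It leads the author to ask what happens when there are fewer constraints than parameters.

The difficulty is specific to L-moments. The first $k$ moments of a mixture are determined by the weights and the first $k$ moments of its components, so that the moment equations involve $F_0$ through $k$ numbers only. L-moments have no such property. The equations depend on the whole of $F_0$, and they have no closed form even for a Gaussian signal.

We determine here the number of constraints which is needed. Let $p$ be the number of unknown real parameters. All distributions have a finite mean.
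\begin{itemize}
\item \emph{Every background, almost every signal} (Theorem \ref{th:A}). Let the signal have a known number $N$ of components, taken from the normal family, the lognormal family, or a one-parameter exponential family with a monotone statistic. For every continuous $F_0$ carried by their support, the first $p+1$ L-moments of $F_0$ identify Lebesgue-almost every signal. For instance, the mean, L-scale, L-skewness and L-kurtosis of any continuous background determine the proportion, the mean and the variance of almost every Gaussian signal.
\item \emph{Every family, almost every background} (Theorem \ref{th:B}). Let the family be smooth and satisfy two separation conditions on an interval. The values of the L-moments may depend, in a regular one-to-one way, on unknown parameters. For almost every background, in the sense of Definition \ref{def:ae}, the L-moments of orders $2,\dots,p+2$ give a unique solution and a Jacobian of full rank. These are the two hypotheses left open in \cite{AM}. The statement is false for ordinary moments, even if all of them are known (Example \ref{ex:stieltjes}).
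\item \emph{Optimality} (Theorem \ref{th:C} and Proposition \ref{pr:few}). Let the values of the L-moments be known. For each of these families, $p$ constraints fail on an open set of signals and backgrounds, and no finite number works for all of them. With $k<p$ constraints and a background whose density dominates the nearby signals, the compatible parameters generically form, near the truth, a manifold of dimension $p-k$.
\end{itemize}

The closest results we know concern the ordinary moments of fully parametric mixtures. A generic mixture of $N$ Gaussians is determined up to finitely many possibilities by $3N-1$ moments \citep{ARS}, and uniquely by $3N+2$ moments \citep{LAR}. See \cite{HRSY} for gamma and inverse Gaussian mixtures. These works rely on the algebraic geometry of secant varieties, which is not available here. We borrow from that literature the principle that generic uniqueness can be read from tangent spaces, see \cite{CC}. We control the tangent spaces by counting sign changes, adapting the deconvolution argument of \cite{KMV}. Such a count does not depend on the background, and this is why Theorem \ref{th:A} holds for all of them. Theorem \ref{th:B} belongs to the tradition of \cite{SYC} and \cite{So}, where the measurements are chosen generically. Here the measurements are fixed, and the genericity has to come from the nuisance parameter. This is possible because L-moments are nonlinear in the distribution function.

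Section \ref{sec:model} introduces the model. Sections \ref{sec:A} and \ref{sec:B} state the two identifiability theorems, and Section \ref{sec:C} their optimality. Section \ref{sec:est} draws the consequences for estimation. The proofs are gathered in the Appendix.

\section{Mixture models with a component defined through L-moments}\label{sec:model}
\subsection{L-moments of signed distribution functions}
Let $\mathcal E$ be the affine Banach space of functions $G$ such that $G-\one_{[0,\infty)}\in L^1(\R)\cap L^\infty(\R)$. It contains every cumulative distribution function (cdf) with finite mean. For a polynomial $w$, write $\bar w(u)=\int_0^uw$ and
\[
T_w(G)=\int_\R\left[\bar w(1)\one_{x\ge0}-\bar w(G(x))\right]dx,\qquad G\in\mathcal E .
\]
If $G$ is a cdf, then $T_w(G)=\int_0^1w(u)G^{-1}(u)\,du$. The L-moment of order $r$ is $\Lambda_r=T_{L_{r-1}}$, where $L_j$ is the shifted Legendre polynomial of degree $j$. Thus $\Lambda_1$ is the mean and $\Lambda_2(G)=\int G(1-G)\,dx$. The map $T_w$ is a continuous polynomial on $\mathcal E$, with derivative
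\begin{equation}\label{eq:der}
T_w'(G)D=-\int_\R w(G(x))D(x)\,dx .
\end{equation}
In particular, it is Lipschitz for $\|\cdot\|_1$ on uniformly bounded subsets of $\mathcal E$.

A set of $k$ constraints is given by a $k$-dimensional space $W$ of polynomials. We fix a basis $w_1,\dots,w_k$ and put $T=(T_{w_1},\dots,T_{w_k})$. Three choices will be used.
\begin{itemize}
\item The space $W_k$ of polynomials of degree less than $k$ gives the first $k$ L-moments.
\item The span of $L_1,\dots,L_k$ gives the orders $2,\dots,k+1$, as in \cite{AM}.
\item The space $u(1-u)W_k\subset W_{k+2}$ gives the first $k$ trimmed L-moments, see \cite{ES} and \cite{H07}.
\end{itemize}
The last two spaces contain no nonzero constant.

\subsection{Definition and identifiability}
Let $\Theta\subset\R^d$ and $\mathcal A\subset\R^s$ be open, and let $m:\mathcal A\to\R^k$ be of class $\mathcal C^1$. The model is (\ref{eq:model}) together with the constraint $T(F_0)=m(\alpha)$. Its parameter is $\phi=(\lambda,\theta,\alpha)\in\Phi=(0,1)\times\Theta\times\mathcal A$, of dimension $p=1+d+s$. We say that the L-moments are \emph{known} when $s=0$, so that $m=T(F_0)$. For the mixture $F_T$ generated by $\phi^*$ and $F_0$, put
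\begin{equation}\label{eq:Psi}
G_\phi=\frac{F_T-\lambda F_\theta}{1-\lambda},\qquad \Psi(\phi)=T(G_\phi)-m(\alpha).
\end{equation}

\begin{definition}
A zero of $\Psi$ in $\Phi$ is called a solution. It is admissible if $G_\phi$ is a cdf. The parameter $\phi^*$ is identified if it is the only admissible solution.
\end{definition}

The admissible solutions are exactly the decompositions of $F_T$ within the model. The following assumptions refer to an open interval $I$.
\begin{itemize}
\item[R.] Each $F_\theta$ has a density $f_\theta(x)$ which is $\mathcal C^1$ in $\theta$. On $\Theta\times I$, both $f_\theta(x)$ and $\nabla_\theta f_\theta(x)$ are continuous, and $f_\theta(x)>0$. Each point of $\Theta$ is the center of a closed ball $B\subset\Theta$ for which the envelope $e=\sup_{\theta\in B}(f_\theta+\|\nabla_\theta f_\theta\|)$ satisfies $\int(1+|x|)e(x)\,dx<\infty$.
\item[S1.] For each $\theta$, the functions $f_\theta,\partial_{\theta_1}f_\theta,\dots,\partial_{\theta_d}f_\theta$ are linearly independent on $I$.
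\item[S2.] For $\theta\ne\theta'$, the functions $f_\theta$ and $f_{\theta'}$ are not proportional on $I$.
\end{itemize}
Under R, dominated convergence shows that $\theta\mapsto F_\theta$ is $\mathcal C^1$ with values in $\mathcal E$. Hence $\Psi$ is $\mathcal C^1$. From now on, $e$ denotes the envelope at $\theta^*$.

\begin{remark}
If $I$ carries all the $F_\theta$, then S2 says that the family is identifiable, and S1 that its scores are linearly independent. If moreover $f_\theta$ and $\nabla_\theta f_\theta$ are analytic in $x$ on $I$, both conditions pass to every subinterval.
\end{remark}

\section{Identifiability for every continuous background}\label{sec:A}
In this section the L-moments are known, and the signal is a finite mixture:
\begin{equation}\label{eq:N}
F_T=\sum_{i=1}^N\pi_iP_{\eta_i}+\Big(1-\sum_{i=1}^N\pi_i\Big)F_0,\qquad \pi_i>0,\quad\sum_i\pi_i<1 .
\end{equation}
The cdf $P_\eta$ depends on $q$ real parameters and is of one of the following types.
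\begin{itemize}
\item[K1.] ($q=2$) The normal law on $I=\R$, or the lognormal law on $I=(0,\infty)$. The parameter is $\eta=(\mu,v)$, the mean and variance of the underlying normal law.
\item[K2.] ($q=1$) The law with density proportional to $\exp(\eta t(x))h_0(x)$ on an open interval $I$. Here $t$ is continuous and strictly monotone, $h_0$ is continuous and positive, and $\eta$ ranges over an open interval on which $\int_I(1+|x|)\exp(\eta t)h_0\,dx<\infty$.
\end{itemize}
Type K2 includes the exponential laws, the gamma and Weibull laws of known shape, the normal laws of known variance, and the Pareto laws of known scale and index greater than one. Model (\ref{eq:N}) is a case of (\ref{eq:model}) with $\lambda=\sum\pi_i$, and R holds. We write its parameter as $\phi^*=(\pi_i,\eta_i)_{i\le N}$, so that $p=N(q+1)$.

\begin{theorem}\label{th:A}
Let $P_\eta$ be of type K1 or K2. Let $F_0$ be any continuous cdf with finite mean which gives mass one to $I$. For Lebesgue-almost every $\phi^*$, the following assertions hold.
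\begin{itemize}
\item[(a)] Suppose that $F_T=\sum_{i=1}^N\pi'_iP_{\eta'_i}+(1-\sum_i\pi'_i)G$, where $\pi_i'\ge0$, $\sum_i\pi_i'<1$, and $G$ is a cdf with the same first $p+1$ L-moments as $F_0$. Then $G=F_0$, and the pairs $(\pi'_i,\eta'_i)$ are a permutation of the pairs $(\pi_i,\eta_i)$.
\item[(b)] For every $k$ and $W=W_k$, the Jacobian $D\Psi(\phi^*)$ has rank $\min(k,p)$.
\end{itemize}
For type K1, both assertions also hold with trimmed L-moments.
\end{theorem}

The proof is given in Appendix \ref{app:A}. The null set depends on $F_0$. The background need not have a density or a variance. It may also be a mixture of the laws $P_\eta$ itself.

\begin{example}[Exponential signal]
Example 3.1 of \cite{AM} has an exponential signal of unknown proportion and rate, so $p=2$. The second L-moment alone leaves a curve of solutions, and further constraints are not examined there. By Theorem \ref{th:A}, the three values $\Lambda_1,\Lambda_2,\Lambda_3$ identify almost every such signal. This holds for the exponential background of that example, and for any other continuous background on $(0,\infty)$ with finite mean.
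\end{example}

\begin{remark}\label{rem:A}
Theorem \ref{th:A} does not follow from a count of equations. Take a signal $\mathcal N(0,v)$ of unknown variance and a background symmetric about $0$. All the L-moments of odd order of $G_\phi$ vanish, so three L-moments give a Jacobian of rank at most $1<p$. The mean cannot be left out of the theorem either. If $F_0=\mathcal N(0,1)$ and the signal is $\mathcal N(\eta,1)$, exchanging the two components preserves all the L-moments of order at least $2$.
\end{remark}

\begin{corollary}\label{cor:multi}
Let the background be any law on $\R^M$ with a density and a finite mean. Suppose that the first $3N+1$ L-moments of $x_i$ and of $x_i+x_j$, $i<j$, are known under this law. Then almost every signal with $N$ nondegenerate Gaussian components is identified, up to labels, among the signals with at most $N$ such components.
\end{corollary}

\section{Identifiability for a general smooth family}\label{sec:B}
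Remark \ref{rem:A} shows that a particular background can defeat a particular family. We now show that such backgrounds are exceptional.

\subsection{Almost every background}
The constraints are linear in the quantile function, so we perturb that function. Fix $\ell$ such that $W\subset W_\ell$. Let $F^\circ$ be a cdf with finite mean which has a positive continuous density on $I$, and is arbitrary elsewhere. Let $Q$ be its quantile function and $J=F^\circ(I)$. Define
\[
\mathcal B=\Big\{b\in\mathcal C_c^\infty(J):\ \int u^ib(u)\,du=0\text{ for }0\le i<\ell\Big\}.
\]
Choose $b_1,b_2,\ldots\in\mathcal B$ whose span is dense in $\mathcal B$ for the uniform norm. Rescale them so that $|b_j|\le2^{-j}$ and $|b_j'|\le2^{-j-1}Q'$ on $J$. For $c$ in $\Omega=[-1,1]^{\mathbb N}$, put
\[
Q_c=Q+\sum_{j\ge1}c_jb_j .
\]
This is a quantile function, and it maps $J$ onto $I$. Its cdf $F_c$ coincides with $F^\circ$ outside $I$, and has the same first $\ell$ L-moments. We give $\Omega$ the product topology and the product of the uniform laws.

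\begin{definition}\label{def:ae}
A property holds for almost every background with $T(F_0)=m(\alpha^*)$ if, for every choice of $\ell$, $F^\circ$ and $(b_j)$ as above with $T(F^\circ)=m(\alpha^*)$, it holds for $F_0=F_c$ for almost every $c\in\Omega$.
\end{definition}

This notion is close to the prevalence of \cite{HSY}. The perturbation may be as small as we like, and it preserves the constraints. When $I$ is bounded, it does not affect the tails.

\subsection{Uniqueness of the solution}
\begin{theorem}\label{th:B}
Assume R, S1 and S2. Suppose that $W$ has dimension $k$ and contains no nonzero constant, and that $m$ is one-to-one with a Jacobian of rank $s$. Fix $\phi^*\in\Phi$. For almost every background with $T(F_0)=m(\alpha^*)$:
\begin{itemize}
\item[(a)] the Jacobian $D\Psi(\phi^*)$ has rank $\min(k,p)$;
\item[(b)] if $k\ge p+1$, then $\phi^*$ is the only solution in $\Phi$, admissible or not;
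\item[(c)] if $k\ge p+d+2$, the conclusion of (b) holds for all $(\lambda^*,\theta^*)$ simultaneously.
\end{itemize}
\end{theorem}

The proof is given in Appendix \ref{app:B}. No compactness of $\Phi$ is required.

\begin{remark}
The estimator of \cite{AM} minimizes a nonnegative criterion over all of $\Phi$, including the parameters for which $G_\phi$ is not monotone. The population criterion vanishes exactly where $\Psi$ does. Assertion (b) shows that, with $p+1$ constraints, this enlargement generically creates no other global minimum. The simulations of that paper use $k=p=3$, which is one constraint short.
\end{remark}

\begin{example}[Moments against L-moments]\label{ex:stieltjes}
Let $f$ be the standard lognormal density and
\[
f_\theta(x)=f(x)\left[1+\theta\sin(2\pi\log x)\right],\qquad|\theta|<1 .
\]
The moments of $f_\theta$ do not depend on $\theta$ \citep{He}. Take $I=(1,2)$ and $F^\circ$ with density at least $\kappa f$ for some $\kappa>0$. For every $F_c$, all the pairs $(\lambda^*,\theta)$ with $\theta$ near $\theta^*$ give a true cdf $G_\phi$ with the same moments as $F_c$. So $\theta$ is not identified by all the moments together. On the other hand R, S1 and S2 hold, and $\Lambda_2,\Lambda_3,\Lambda_4$ identify $(\lambda^*,\theta^*)$ for almost every $c$.

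The same failure occurs for any finite list of linear constraints $\int g_i\,dF_0$ with $g_i\in L^1(f)$. It suffices to replace the sine by a small nonzero trigonometric polynomial in $\log x$ which is orthogonal to $1$ and to the $g_i$ under $f$.
\end{example}

\section{When the constraints do not outnumber the parameters}\label{sec:C}
We begin with the question raised in \cite{AM}.

\begin{proposition}\label{pr:few}
Assume R. Suppose that $k<p$, that $D\Psi(\phi^*)$ has rank $k$, and that $F_0$ has a density $f_0\ge\kappa e$ for some $\kappa>0$. Then the admissible solutions near $\phi^*$ form a $\mathcal C^1$ manifold of dimension $p-k$.
\end{proposition}

The rank condition is generic by Theorems \ref{th:A}(b) and \ref{th:B}(a). The bound on $f_0$ holds, for instance, for Gaussian signals in a Laplace background. When $k=p$, the same theorems show that $\phi^*$ is generically an isolated solution. It need not be the only one, whatever the family.

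\begin{theorem}\label{th:C}
Assume R and S1, and let the L-moments be known, so that $p=d+1$. Fix $\phi^*=(\lambda^*,\theta^*)$ and $\lambda'\in(0,\lambda^*)$. If $W$ contains the constants, suppose that the mean of $F_\theta$ has a nonzero gradient at $\theta^*$.
\begin{itemize}
\item[(a)] For every $k$, there is an infinite-dimensional family of backgrounds for which $(\lambda',\theta^*)$ is a second admissible solution. Their densities are bounded below by a positive multiple of $e$.
\item[(b)] If $k\le p$, one of these backgrounds, say $F^\bullet$, has the following property. For every $\kappa>0$ there is $\varepsilon>0$ such that a second admissible solution, with a different proportion, exists whenever the true parameter is within $\varepsilon$ of $\phi^*$, $f_0\ge\kappa e$ and $\|F_0-F^\bullet\|_1<\varepsilon$.
\end{itemize}
In particular, $p+1$ cannot be replaced by $p$ in Theorem \ref{th:A}(a), nor in Theorem \ref{th:B}(b) with $s=0$, for any of the families to which they apply.
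\end{theorem}

Both statements are proved in Appendix \ref{app:C}.

\section{Consequences for estimation}\label{sec:est}
\subsection{Stability and confidence sets}
Let $\mathcal M(\phi)$ be the set of mixtures $\lambda F_\theta+(1-\lambda)G$, where $G$ is a cdf with finite mean and $T(G)=m(\alpha)$. Let $\Phi_0\subset\Phi$ be a compact set containing $\phi^*$. In model (\ref{eq:N}), we require that it contain no other labelling of $\phi^*$.

\begin{proposition}\label{pr:stab}
Assume R. Suppose that $\phi^*$ is the only admissible solution in $\Phi_0$ and that $D\Psi(\phi^*)$ has rank $p$.
\begin{itemize}
\item[(a)] There is $C$ such that $\|\phi-\phi^*\|\le C\|F-F_T\|_1$ for all $\phi\in\Phi_0$ and $F\in\mathcal M(\phi)$.
\item[(b)] Suppose that all the elements of $W$ vanish at $0$ and $1$, and fix $C_0$. There is $C$ such that $\|\phi-\phi^*\|\le C\|F-F_T\|_\infty$ for all $\phi\in\Phi_0$ and all $F\in\mathcal M(\phi)$ whose background satisfies $\Lambda_2(G)\le C_0$.
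\end{itemize}
\end{proposition}

Let $F_n$ be the empirical cdf of an i.i.d.\ sample of size $n$ from $F_T$. In the next statement, ``generically'' means for almost every signal in the setting of Theorem \ref{th:A}, and for almost every background in the setting of Theorem \ref{th:B}.

\begin{corollary}\label{cor:est}
\begin{itemize}
\item[(a)] Use $p+1$ constraints as in Theorem \ref{th:A} or \ref{th:B}. Let $\hat\phi$ minimize $\inf_{F\in\mathcal M(\phi)}\|F-F_n\|_1$ over $\Phi_0$, up to $1/n$. Generically, $\hat\phi\to\phi^*$ almost surely, and $\hat\phi-\phi^*=O_P(n^{-1/2})$ if $\int\sqrt{F_T(1-F_T)}\,dx<\infty$.
\item[(b)] Let the first $p+3$ L-moments be known, and let the signal be of type K1 or satisfy R, S1 and S2. For $\delta\in(0,1)$, put $\varepsilon_n=\sqrt{\log(2/\delta)/(2n)}$ and
\[
\mathcal C_n=\{\phi\in\Phi_0:\ \|F-F_n\|_\infty\le\varepsilon_n\text{ for some }F\in\mathcal M(\phi)\}.
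\]
For every $n$ and every distribution of the model, $\mathcal C_n$ contains $\phi^*$ with probability at least $1-\delta$. Generically, its diameter is at most $C\varepsilon_n$ with probability at least $1-\delta$, where $C$ depends on the true mixture but not on $n$ or $\delta$.
\end{itemize}
\end{corollary}

Assertion (b) needs no moment beyond the first. The proofs are in Appendix \ref{app:est}.

\subsection{Conclusions}
In the two settings studied here, generic identifiability is obtained with one L-moment more than the number of parameters. The uniqueness and rank hypotheses of \cite{AM} thus become theorems outside a null set. Theorem \ref{th:A} requires known L-moments, including the mean. Unknown parameters $\alpha$ are covered only by Theorem \ref{th:B}. We have not described the exceptional sets explicitly, and we make no claim about the cost of computing the procedures of this section.

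\section{Appendix: Proofs}
\subsection{Proof of Theorem \ref{th:A} and Corollary \ref{cor:multi}}\label{app:A}
Write $S(D)$ for the number of sign changes of a function $D$, zeros being ignored. This number is lower semicontinuous under pointwise convergence. Consider a space $\mathcal D$ of finite dimension $\nu$, made of bounded integrable functions which are continuous on $I$ and vanish outside $I$. We call it a \emph{Chebyshev space} if every nonzero $D\in\mathcal D$ is nonzero almost everywhere on $I$ and satisfies $S(D)\le\nu-1$.

\begin{lemma}\label{lem:rank}
Let $G\in\mathcal E$ be a continuous cdf which gives mass one to $I$. Let $W=\omega W_k$, with $\omega=1$ or $\omega=u(1-u)$. The restriction of $T'(G)$ to a Chebyshev space of dimension $\nu$ has rank $\min(k,\nu)$.
\end{lemma}
\begin{proof}
The spaces $\omega W_k$ are nested, so it is enough to prove injectivity for $k=\nu$. Suppose that $D\ne0$ and $T'(G)D=0$. There are points $x_1,\dots,x_j$, with $j\le\nu-1$, such that $D(x)\prod_i(x-x_i)$ has constant sign. The polynomial $w(u)=\omega(u)\prod_i(u-G(x_i))$ belongs to $W$. Since $G$ is nondecreasing, $w(G)D$ has constant sign. Its integral is zero by (\ref{eq:der}), so $w(G)=0$ on $I$. This is impossible, because $G(I)\supset(0,1)$.
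\end{proof}

\begin{lemma}\label{lem:cheb}
Let $\zeta_1,\dots,\zeta_r$ be distinct values of the parameter $\eta$.
\begin{itemize}
\item[(i)] For type K1, the functions $\partial_\mu P_{\zeta_l}$ and $\partial_vP_{\zeta_l}$ span a Chebyshev space of dimension $2r$.
\item[(ii)] For type K2, the functions $\partial_\eta P_{\zeta_l}$ and $P_{\zeta_l}-P_{\zeta_1}$ span a Chebyshev space of dimension $2r-1$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Put $y=x$ in the normal case and $y=\log x$ in the lognormal case. Let $g_v$ be the density of $\mathcal N(0,v)$. The elements of the space are the functions
\[
D(y)=\sum_{l=1}^r\left[a_l\,g_{v_l}(y-\mu_l)+b_l\,g'_{v_l}(y-\mu_l)\right].
\]
Polynomial multiples of distinct Gaussian densities are linearly independent, as their behavior at $+\infty$ shows. So the dimension is $2r$, and a nonzero $D$ has isolated zeros by analyticity.

We prove $S(D)\le2r-1$ by induction, the case $r=1$ being clear. By lower semicontinuity, we may assume that $v_r<v_l$ for all $l<r$. The sum of the first $r-1$ terms is then $E*g_{v_r}$, where $E$ has the same form with variances $v_l-v_r$. Thus $S(E)\le2r-3$. Define $E_\varepsilon$ to be equal to $E$ outside $[\mu_r-\varepsilon,\mu_r+\varepsilon)$, and
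\[
E_\varepsilon=\frac{a_r}{2\varepsilon}+\frac{b_r}{\varepsilon^2}\ \text{ on }[\mu_r-\varepsilon,\mu_r),\qquad
E_\varepsilon=\frac{a_r}{2\varepsilon}-\frac{b_r}{\varepsilon^2}\ \text{ on }[\mu_r,\mu_r+\varepsilon).
\]
Deleting a block from a sequence of signs creates no sign change, and inserting two consecutive signs creates at most two. Hence $S(E_\varepsilon)\le2r-1$. Convolution with a Gaussian density does not increase the number of sign changes of a bounded piecewise continuous function \citep[Chapter 5]{Ka}. Since $E_\varepsilon*g_{v_r}\to D$ pointwise as $\varepsilon\to0$, we get $S(D)\le2r-1$.

(ii) A nontrivial combination $D$ of the $2r-1$ nonzero generators has a derivative of the form
\[
D'(x)=h_0(x)\sum_l(a_l+b_lt(x))\exp(\zeta_lt(x)),
\]
with coefficients not all zero. Repeated use of Rolle's theorem shows that such an exponential polynomial has at most $2r-1$ real zeros in $t$. So $D'$ has at most $2r-1$ zeros in $I$. As $D$ tends to zero at both ends of $I$, it has at most $2r-2$ zeros in $I$.
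\end{proof}

\begin{proof}[Proof of Theorem \ref{th:A}(a)]
Take $W=\omega W_{p+1}$, with $\omega=1$ for type K2.

\emph{Step 1: the perturbations of $F_0$ which preserve the constraints.} Fix $r\ge1$. For distinct $\zeta_1,\dots,\zeta_r$ and nonzero reals $\gamma_1,\dots,\gamma_r$ with $1+\sum\gamma_l>0$, put
\[
G_{\gamma,\zeta}=\frac{F_0+\sum_l\gamma_lP_{\zeta_l}}{1+\sum_l\gamma_l}.
\]
Let $Z_r\subset\R^{r(q+1)}$ be the set of $(\gamma,\zeta)$ for which $G_{\gamma,\zeta}$ is a cdf and $T(G_{\gamma,\zeta})=T(F_0)$. At a point of $Z_r$, the cdf $G_{\gamma,\zeta}$ is continuous and gives mass one to $I$. If we vary $\zeta$, and vary $\gamma$ with $\sum\gamma_l$ fixed, the derivatives of $G_{\gamma,\zeta}$ include the whole space of Lemma \ref{lem:cheb}. By Lemma \ref{lem:rank}, the $\mathcal C^1$ map $(\gamma,\zeta)\mapsto T(G_{\gamma,\zeta})$ has rank at least
\[
k_r=\min(p+1,\,2r+q-2)
\]
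at every point of $Z_r$. Apply the implicit function theorem to $k_r$ of its components. It follows that $Z_r$ is covered by countably many $\mathcal C^1$ manifolds of dimension $r(q+1)-k_r$.

\emph{Step 2: a second decomposition gives a point of some $Z_r$.} We may assume that the $\eta_i$ are distinct. Use the coordinates $o_i=\pi_i/(1-\sum\pi_j)$ in place of the $\pi_i$. This change is a diffeomorphism, so it preserves null sets. Given a decomposition as in (a), merge equal $\eta'_i$, drop zero weights, and put $o'_i=\pi'_i/(1-\sum\pi_j)$. Then
\[
\Big(1+\sum o_i-\sum o'_i\Big)G=F_0+\sum o_iP_{\eta_i}-\sum o'_iP_{\eta'_i},
\]
and the factor on the left is positive. If the signed measure $\sum o_i\delta_{\eta_i}-\sum o'_i\delta_{\eta'_i}$ is zero, the conclusion holds. Otherwise it equals $\sum_{l\le r}\gamma_l\delta_{\zeta_l}$ for some $(\gamma,\zeta)\in Z_r$.

Among its $r$ atoms, let $a$ belong to the true signal only, $b$ to the other signal only, and $j$ to both. Let $j_0$ be the number of common atoms which have cancelled. Then $a+j+j_0=N$ and $b+j+j_0\le N$. Therefore
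\[
r=a+j+b,\qquad b\le a,\qquad j+b\le N,\qquad a+j\ge1 .
\]
For each of the $a$ atoms, $(\gamma_l,\zeta_l)$ is one of the pairs $(o_i,\eta_i)$. For each of the $j$ atoms, $\zeta_l$ is one of the $\eta_i$. So a vector made of $a(q+1)+jq$ distinct coordinates of the true parameter lies in a coordinate projection of $Z_r$. By Step 1, this projection is a null set if $r(q+1)-k_r<a(q+1)+jq$, that is, if
\begin{equation}\label{eq:count}
k_r>j+b(q+1).
\end{equation}

\emph{Step 3: the count.} First, $p+1>(j+b)(q+1)\ge j+b(q+1)$. Next,
\[
(2r+q-2)-\big(j+b(q+1)\big)=
\begin{cases}2a-b+j&\text{if }q=2,\\ 2a+j-1&\text{if }q=1.\end{cases}
\]
The first expression is at least $a+j\ge1$. The second is positive unless $a=b=0$ and $j=1$. In that remaining case $r=1$ and $\zeta_1=\eta_i$ for some $i$, and the constraint on $\Lambda_1$ says that $P_{\eta_i}$ and $F_0$ have the same mean. The derivative of the mean of $P_\eta$ is $\mathrm{Cov}_\eta(X,t(X))$, which never vanishes because $t$ is strictly monotone. So at most one value of $\eta_i$ is concerned.

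There are finitely many choices of $a,j,b$ and of the coordinates involved. Each of them confines the true parameter to a null set.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:A}(b)]
It suffices to treat $k=p$. Let $\mathbf w$ be the vector formed by a basis of $\omega W_p$, and let $\psi$ be a primitive of $\mathbf w(F_0)$. Define
\[
U(\eta)=\int\mathbf w(F_0)(P_\eta-F_0)\,dx=\int\psi\,dF_0-\int\psi\,dP_\eta\in\R^p .
\]
By (\ref{eq:der}), the columns of $D\Psi(\phi^*)$ are nonzero multiples of the vectors $U(\eta_i)$ and of the first partial derivatives of $U$ at the $\eta_i$. Let $\Delta(\eta_1,\dots,\eta_N)$ be the determinant of these vectors. The function $\psi$ grows at most linearly and $P_\eta$ is an exponential family, so $U$ and $\Delta$ are analytic on connected open sets. It is enough to show that $\Delta\not\equiv0$.

For type K1, we have $\partial_vU=\frac12\partial_\mu^2U$, and we set all the variances equal to $1$. For both types we are left with a function $U$ of one real variable. Up to a nonzero factor, $\Delta$ is the determinant of $U,U',\dots,U^{(q)}$ taken at $N$ points.

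The coordinates of $U$ are linearly independent. Indeed, if $\xi^tU\equiv0$, uniqueness of the Laplace transform shows that $\xi^t\psi$ is constant on $I$. Then $\xi^t\mathbf w(F_0)=0$ on $I$, so $\xi=0$. The Wronskian of linearly independent analytic functions is not identically zero. Let it be nonzero at $\eta_0$.

If $\Delta\equiv0$, choose $N$ distinct points tending to $\eta_0$. For each choice there is a unit vector $\xi$ such that $\xi^tU$ vanishes to order $q+1$ at each of them. This gives $p$ zeros counted with multiplicity. By Rolle's theorem and compactness, some unit vector $\xi$ satisfies $\xi^tU^{(i)}(\eta_0)=0$ for all $i<p$. This contradicts the choice of $\eta_0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:multi}]
The parameters of a one-dimensional projection of the signal are a linear and surjective function of the original parameters. So, for almost every signal, the weights are distinct, and in each of the finitely many directions the projected components are distinct and Theorem \ref{th:A}(a) applies. Any competing signal then has $N$ components, with the same weights and the same projections. The weights match the components across directions, and the projections determine the means and the covariance matrices.
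\end{proof}

\subsection{Proof of Theorem \ref{th:B}}\label{app:B}
A linear functional on $\mathcal C_c^\infty(J)$ which vanishes on $\mathcal B$ is the integral against a polynomial. By the density of the span of the $b_j$, we obtain two properties.
\begin{itemize}
\item[P1.] A bounded continuous function on $J$ which is orthogonal to all the $b_j$ is a polynomial.
\item[P2.] If $u_1,\dots,u_M\in J$ are distinct, the vectors $(b_j(u_i))_{i\le M}$, $j\ge1$, span $\R^M$.
\end{itemize}
We also have $\|F_c-F_{c'}\|_1=\|Q_c-Q_{c'}\|_1\le\sum2^{-j}|c_j-c_j'|$. Finally, let $\Gamma(u,x)$ be such that $\Gamma(F^\circ(x),x)$ is integrable and $\partial_u\Gamma$ is bounded and continuous on $[0,1]\times\R$. Since $u\le F_c(x)$ if and only if $Q_c(u)\le x$, Fubini's theorem gives
\[
\int\left[\Gamma(F_c(x),x)-\Gamma(F^\circ(x),x)\right]dx=-\int_J\int_{Q(u)}^{Q_c(u)}\partial_u\Gamma(u,x)\,dx\,du .
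\]
Consequently,
\begin{equation}\label{eq:dc}
\frac{\partial}{\partial c_j}\int\Gamma(F_c(x),x)\,dx=-\int_J\partial_u\Gamma(u,Q_c(u))\,b_j(u)\,du .
\end{equation}

The first lemma is the elementary case of the parametric transversality theorem.

\begin{lemma}\label{lem:null}
Let $Z\subset\R^\nu$ be open, and let $M>\nu$. Let $E:Z\times\Omega\to\R^M$ be continuous, with continuous partial derivatives in $z$ and in each $c_j$. For almost every $c$, there is no $z$ such that $E(z,c)=0$ and the vectors $\partial_{c_j}E(z,c)$ span $\R^M$.
\end{lemma}
\begin{proof}
At such a point $(z,c)$, choose a set $\mathcal J$ of $M$ indices whose derivatives form a basis. Take a small neighborhood of the point which is a product of compact intervals. On it, any two zeros $(z',c')$ and $(z'',c'')$ with the same coordinates outside $\mathcal J$ satisfy $\|c'_{\mathcal J}-c''_{\mathcal J}\|\le C\|z'-z''\|$, by the mean value inequality. The projection on $\Omega$ of the zeros in this neighborhood is compact. Its sections in the coordinates $\mathcal J$ are Lipschitz images of subsets of $\R^\nu$, hence null in $\R^M$. By Fubini's theorem the projection is null. Countably many such neighborhoods suffice.
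\end{proof}

We shall see that the derivatives in $c$ can fail to span only if the background is tied to the parametric family by a polynomial relation. The next lemma excludes all such relations at once.

\begin{lemma}\label{lem:alg}
Let $Z\subset\R^\nu$ be open, and let $h:Z\times I\to\R$ be $\mathcal C^1$. For almost every $c$, the following holds. If $h(z,\cdot)$ is not constant, and a polynomial $A$ in two variables satisfies $A\big(u,h(z,Q_c(u))\big)=0$ for all $u\in J$, then $A=0$.
\end{lemma}
\begin{proof}
Suppose that the conclusion fails for $c$ and $z$. Choose an open interval $J'\subset J$ on which $\partial_xh(z,Q_c(u))\ne0$. Let $A(u,y)$ be a nonzero polynomial of least total degree, say $n_0$, which vanishes on the curve $y=h(z,Q_c(u))$, $u\in J'$. It must depend on $y$. So $\partial_yA$ is a nonzero polynomial of smaller degree, and it is nonzero on the part of the curve lying above some open interval $J''\subset J'$.

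Let $M=\nu+\binom{n_0+2}{2}+1$, and choose distinct rationals $u_1,\dots,u_M\in J''$. Consider
\[
E\big((z,A),c\big)=\Big(A\big(u_i,h(z,Q_c(u_i))\big)\Big)_{i\le M},
\]
where $A$ now ranges over the polynomials of degree at most $n_0$. The pair $(z,A)$ has dimension $M-1$. At our point, $E=0$ and $\partial_{c_j}E=(\beta_ib_j(u_i))_{i\le M}$, where the numbers $\beta_i=\partial_yA\cdot\partial_xh$ are nonzero and do not depend on $j$. These vectors span $\R^M$ by P2. So $c$ belongs to the null set which Lemma \ref{lem:null} attaches to $(n_0,u_1,\dots,u_M)$. There are countably many such sets.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:B}]
We write $\Psi(\phi,c)$ for (\ref{eq:Psi}) when $F_0=F_c$.

(b) A solution with $(\lambda,\theta)=(\lambda^*,\theta^*)$ satisfies $m(\alpha)=m(\alpha^*)$, so it equals $\phi^*$. Let $Z$ be the set of $\phi\in\Phi$ with $(\lambda,\theta)\ne(\lambda^*,\theta^*)$. For $\phi\in Z$,
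\[
G_\phi=aF_c+h(\phi,\cdot),\qquad a=\frac{1-\lambda^*}{1-\lambda},\qquad h(\phi,\cdot)=\frac{\lambda^*F_{\theta^*}-\lambda F_\theta}{1-\lambda}.
\]
By R and S2, $h$ is $\mathcal C^1$ on $Z\times I$, and $h(\phi,\cdot)$ is not constant on $I$. Formula (\ref{eq:dc}) gives
\[
\partial_{c_j}T_w(G_\phi)=a\int_Jw\big(au+h(\phi,Q_c(u))\big)\,b_j(u)\,du .
\]
Suppose that the vectors $\partial_{c_j}\Psi(\phi,c)$ do not span $\R^k$. Then this integral vanishes for all $j$, for some nonzero $w\in W$. By P1, there is a polynomial $\tilde w$ such that
\[
A(u,y)=w(au+y)-\tilde w(u)
\]
vanishes on the curve $y=h(\phi,Q_c(u))$. As $w$ is not constant, $A\ne0$. By Lemma \ref{lem:alg}, for almost every $c$ this happens for no $\phi\in Z$. Since $k>p$, Lemma \ref{lem:null} applied to $\Psi$ shows that, for almost every $c$, there is no solution in $Z$.

(c) Repeat this argument with the variable $z=(\phi,\lambda^*,\theta^*)$, of dimension $p+d+1<k$.

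(a) For a direction $v=(v_\lambda,v_\theta,v_\alpha)$, formula (\ref{eq:der}) gives
\[
E(v,c):=D_\phi\Psi(\phi^*,c)\,v=-\int\mathbf w(F_c)\,(a_vF_c+h_v)\,dx-Dm(\alpha^*)v_\alpha,
\]
where $\mathbf w=(w_1,\dots,w_k)$ and
\[
a_v=\frac{v_\lambda}{1-\lambda^*},\qquad h_v=-\frac{v_\lambda F_{\theta^*}+\lambda^*v_\theta^t\nabla_\theta F_{\theta^*}}{1-\lambda^*}.
\]
If $v\ne0$ and $(v_\lambda,v_\theta)=0$, then $E(v,c)\ne0$ by the assumption on $m$. If $(v_\lambda,v_\theta)\ne0$, then $h_v$ is not constant on $I$ by S1. Suppose in this case that the $\partial_{c_j}E(v,c)$ do not span $\R^k$. By (\ref{eq:dc}) and P1, there are a nonzero $w\in W$ and a polynomial $\tilde w$ such that
\[
A(u,y)=w'(u)(a_vu+y)+a_vw(u)-\tilde w(u)
\]
vanishes on the curve $y=h_v(Q_c(u))$. Again $A\ne0$, and Lemma \ref{lem:alg} excludes this for almost every $c$.

Fix a subspace of $\R^p$ of dimension $\min(k,p)$ which contains the $\alpha$-directions. Its unit sphere has dimension less than $k$. Lemma \ref{lem:null}, applied in charts of this sphere, shows that for almost every $c$ the function $E(\cdot,c)$ has no zero on it. So $D_\phi\Psi(\phi^*,c)$ is injective on the subspace.
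\end{proof}

\subsection{Proof of Proposition \ref{pr:few} and Theorem \ref{th:C}}\label{app:C}
\begin{proof}[Proof of Proposition \ref{pr:few}]
The solutions near $\phi^*$ form a manifold of dimension $p-k$ by the implicit function theorem. They are admissible, because the density of $(1-\lambda)G_\phi$ is at least
\[
\big[(1-\lambda^*)\kappa-|\lambda-\lambda^*|-\|\theta-\theta^*\|\big]\,e .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:C}]
Write $H=F_{\theta^*}$, $f=f_{\theta^*}$, $\dot H=\nabla_\theta F_{\theta^*}$ and $\sigma=(1-\lambda')/(1-\lambda^*)>1$. For any function $R$,
\begin{equation}\label{eq:two}
\lambda^*H+(1-\lambda^*)(H+\sigma R)=\lambda'H+(1-\lambda')(H+R).
\end{equation}
Condition S1 concerns finitely many functions, so it holds at $\theta^*$ on some compact interval $I_0\subset I$ with nonempty interior.

\emph{Step 1: proof of (a).} Let $\mathcal L$ be the Banach space of Lipschitz functions on $\R$ which vanish outside $I_0$. Let $F_e$ be the cdf with density $e/\int e$. For $\tau\in\R$ and $\rho\in\mathcal L$, put
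\[
R=\tau(F_e-H)+\rho,\qquad\Xi(\tau,\rho)=T(H+\sigma R)-T(H+R).
\]
We have $\Xi(0,0)=0$ and $D_\rho\Xi(0,0)\rho=-(\sigma-1)\int\mathbf w(H)\rho\,dx$. As $H$ is strictly increasing on $I_0$, this map is a bijection from some $k$-dimensional space $V\subset\mathcal L$ of smooth functions onto $\R^k$. Let $V'$ be its kernel in $\mathcal L$. By the implicit function theorem, the zeros of $\Xi$ near the origin are given by $\rho=\rho_0+\chi(\tau,\rho_0)$, with $\rho_0\in V'$ and $\chi$ smooth with values in $V$.

Fix a small $\tau>0$. Let $\mathcal Z$ be the manifold of these $\rho$, when $\rho_0$ ranges over a small open ball of $V'$. Since $f$ is bounded below on $I_0$, both $H+R$ and $H+\sigma R$ are then cdfs with densities at least $\tau e/\int e$. By (\ref{eq:two}), the backgrounds $H+\sigma R$ prove (a).

\emph{Step 2: the second solution is nondegenerate for some $\rho\in\mathcal Z$.} Let $k\le p$ and $G=H+R$. Up to nonzero factors on its columns, the Jacobian of $\Psi$ at $(\lambda',\theta^*)$ is the map
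\[
M(\rho):(a,v)\in\R\times\R^d\longmapsto\int\mathbf w(G)\,(aR-v^t\dot H)\,dx .
\]
Suppose that its rank is less than $k$ throughout $\mathcal Z$. The rank is constant on the nonempty open subset where it is maximal.

We can choose $\rho$ in this subset so that $G$ is $\mathcal C^1$ on no subinterval of $I_0$. Indeed, start from any $\rho$ in the subset. Then $G$ is differentiable at a dense sequence of interior points of $I_0$. Take a small element of $\mathcal L$ which is concave on $I_0$ and has a corner at each of these points, and add to $\rho_0$ its projection on $V'$ along $V$. The elements of $V$ are smooth, so the new $G$ has all these corners.

At this $\rho$, choose $z=(a,v)\ne0$ with $Mz=0$ and $\xi\ne0$ with $\xi^tM=0$. Put $w_2=\xi^t\mathbf w$. This polynomial is not constant, since otherwise $\xi^tM=0$ would give $\int\dot H\,dx=0$, against the assumption on the mean. The rank being locally constant, $z$ extends to a smooth null vector of $M$ along any smooth curve of $\mathcal Z$ through $\rho$. Differentiating $Mz=0$ and multiplying by $\xi^t$, we see that the derivative of $\rho\mapsto\xi^tM(\rho)z$, with $z$ fixed, vanishes on $\ker D_\rho\Xi$. It is therefore a linear combination of the components of $D_\rho\Xi$. In other words, there is $w_1\in W$ such that $A(G(x),x)=0$ on $I_0$, where $h=aH+v^t\dot H$ and
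\[
A(u,x)=w_2'(u)\big(au-h(x)\big)+aw_2(u)-\sigma w_1\big(\sigma u+(1-\sigma)H(x)\big)+w_1(u).
\]

The function $A$ is a polynomial in $u$ with $\mathcal C^1$ coefficients. If $\partial_uA(G(x),x)$ were nonzero at an interior point of $I_0$, the implicit function theorem would make $G$ of class $\mathcal C^1$ near that point. Hence $\partial_uA(G(x),x)=0$ on $I_0$. The same argument applies to each higher derivative in $u$, so $A(u,x)=0$ for all real $u$ and all $x\in I_0$. Differentiating in $x$ gives
\begin{equation}\label{eq:rigid}
w_2'(u)\,h'(x)=\sigma(\sigma-1)\,w_1'\big(\sigma u+(1-\sigma)H(x)\big)\,f(x).
\end{equation}
By S1, $h'$ is not identically zero on $I_0$, so $w_1'\ne0$. As $x$ varies, (\ref{eq:rigid}) shows that distinct translates of $w_1'$ are proportional. They have the same leading coefficient, so they are equal. Hence $w_1'$ is a nonzero constant $\beta_1$, and $w_2'$ is a nonzero constant $\beta_2$.

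Now (\ref{eq:rigid}) and S1 give $v=0$ and $a\beta_2=\sigma(\sigma-1)\beta_1$. The coefficient of $u$ in $A$ gives $2a\beta_2=(\sigma^2-1)\beta_1$. Together these yield $(\sigma-1)^2=0$, a contradiction. So $M(\rho)$ has rank $k$ for some $\rho\in\mathcal Z$. We take $F^\bullet=H+\sigma R$ for this $\rho$.

\emph{Step 3: proof of (b).} Let $(\tilde\lambda,\tilde\theta)$ be the true parameter and $F_0$ the background, so that $m=T(F_0)$. Both $\Psi$ and $D_\phi\Psi$ are jointly continuous in $(\phi,\tilde\lambda,\tilde\theta,F_0)$, when cdfs are given the $L^1$ distance. By Step 2 and the implicit function theorem with a parameter, there is a solution $(\lambda,\theta)$ which tends to $(\lambda',\theta^*)$ as $(\tilde\lambda,\tilde\theta,F_0)\to(\lambda^*,\theta^*,F^\bullet)$. For small $\varepsilon$, we have $\lambda<\tilde\lambda$, and the density of $(1-\lambda)G_\phi$ satisfies
\[
(1-\tilde\lambda)f_0+\tilde\lambda f_{\tilde\theta}-\lambda f_\theta\ge\big[(1-\tilde\lambda)\kappa-\|\theta-\tilde\theta\|\big]\,e\ge0 .
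\]
So this solution is admissible.

\emph{Step 4: the last assertion.} The signals of Section \ref{sec:A} with distinct $\eta_i$ satisfy S1, by the linear independence noted in the proof of Lemma \ref{lem:cheb}. Their mean has a nonzero gradient. The cdf $F^\bullet$ is continuous and gives mass one to $I$. By (b), with this background and $p$ constraints, an open set of signals is not identified.

For Theorem \ref{th:B}, replace $\rho$ by a smooth element of $\mathcal L$ which is uniformly close to it and has a small Lipschitz constant. We obtain a cdf $F^\circ$, arbitrarily close to $F^\bullet$, whose density $f^\circ$ is continuous on $I$ and at least $\kappa_0e$, with $\kappa_0=\tau/\int e$. The function $e$ is continuous and positive on $I$. So, if the $b_j$ are small enough, the density $f_c$ of $F_c$ satisfies
\[
f_c(Q_c(u))\ge\tfrac23f^\circ(Q(u))\ge\tfrac13\kappa_0\,e(Q_c(u)),\qquad u\in J,
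\]
and all the $F_c$ are close to $F^\bullet$. By (b) with $\kappa=\kappa_0/3$, uniqueness then fails for every $c\in\Omega$.
\end{proof}

\subsection{Proof of Proposition \ref{pr:stab} and Corollary \ref{cor:est}}\label{app:est}
\begin{proof}[Proof of Proposition \ref{pr:stab}]
Let $\|\cdot\|_*$ denote $\|\cdot\|_1$ in case (a) and $\|\cdot\|_\infty$ in case (b). If $F\in\mathcal M(\phi)$ has background $G$, then $G-G_\phi=(F-F_T)/(1-\lambda)$ and $\Psi(\phi)=T(G_\phi)-T(G)$. We claim that, for $\phi\in\Phi_0$ and $\|F-F_T\|_*$ small,
\begin{equation}\label{eq:lip}
\|\Psi(\phi)\|\le C\|F-F_T\|_* .
\end{equation}
In case (a), this is the Lipschitz property of $T$. In case (b), let $\varrho(u)$ be the distance from $u$ to $\{0,1\}$. On bounded sets, $|w|\le C\varrho$. If $u$ lies between $u_1$ and $u_2$ and $|u_1-u_2|\le1/4$, then $\varrho(u)\le\varrho(u_1)+\varrho(u_2)$. Hence
\[
|T_w(G_\phi)-T_w(G)|\le C\|G-G_\phi\|_\infty\int\big[\varrho(G)+\varrho(G_\phi)\big]dx .
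\]
The integral is at most $2\Lambda_2(G)+\|G_\phi-\one_{[0,\infty)}\|_1$, which is bounded on $\Phi_0$. This proves (\ref{eq:lip}).

If the proposition fails, there are $\phi_i\in\Phi_0$ and $F_i\in\mathcal M(\phi_i)$ with $\|F_i-F_T\|_*<\|\phi_i-\phi^*\|/i$. Along a subsequence, $\phi_i\to\phi_\infty$, and the backgrounds of the $F_i$ converge to $G_{\phi_\infty}$ for $\|\cdot\|_*$. So $G_{\phi_\infty}$ is a cdf, and $\Psi(\phi_\infty)=0$ by (\ref{eq:lip}). Therefore $\phi_\infty=\phi^*$. The rank condition then gives $\|\Psi(\phi_i)\|\ge C'\|\phi_i-\phi^*\|$ for large $i$, with $C'>0$. This contradicts (\ref{eq:lip}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:est}]
(a) By Theorem \ref{th:A} or \ref{th:B}, the hypotheses of Proposition \ref{pr:stab} hold generically. Since $F_T\in\mathcal M(\phi^*)$, we get $\|\hat\phi-\phi^*\|\le C(2\|F_n-F_T\|_1+1/n)$. As $F_T$ has a finite mean, $\|F_n-F_T\|_1\to0$ almost surely. Moreover, $\mathbb E\|F_n-F_T\|_1\le n^{-1/2}\int\sqrt{F_T(1-F_T)}\,dx$.

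(b) By \cite{Ma}, $\mathbb P(\|F_n-F_T\|_\infty>\varepsilon)\le2\exp(-2n\varepsilon^2)$. So the event $\|F_n-F_T\|_\infty\le\varepsilon_n$ has probability at least $1-\delta$, and on it $\phi^*\in\mathcal C_n$. The first $p+3$ L-moments determine $\Lambda_2$ and the constraints of $W=u(1-u)W_{p+1}$. Theorems \ref{th:A} and \ref{th:B} apply to this space. By Proposition \ref{pr:stab}(b), generically, every $\phi\in\mathcal C_n$ satisfies $\|\phi-\phi^*\|\le2C\varepsilon_n$ on the same event.
\end{proof}

\end{document}
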